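# Pathwise Optimality in Restless Bandits with Stationary Ergodic Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study almost sure guarantees for restless bandits in which the arms follow a stationary ergodic process and only the selected arm is observed. A policy is *pathwise optimal* if it almost surely has sublinear regret against the realized rewards of any other policy. With full feedback, Algoet's strong law and universal schemes give a single policy that is pathwise optimal for every process. We show that both existence and universality fail under bandit feedback. First, a pathwise optimal policy need not exist even when the law is known. This already happens for two independent finite-state arms, and also for 1-dependent processes. Second, no policy is pathwise optimal on all the processes that admit such a policy, that is, *optimistically universal* learning is impossible. On the positive side, we characterize the processes that admit optimality in probability, and one policy achieves it on all of them. We also prove a strong law that covers hidden Markov models and all discrete β-mixing processes. Last, we answer a question of van Handel on passive observations: a pathwise optimal strategy can exist while the strategy minimizing conditional expected loss is not pathwise optimal.

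## 1 Introduction

Restless bandits are a basic model for sequential decisions in an environment that evolves on its own. At each round, a learner selects one of finitely many arms, observes its state and collects the corresponding reward. All arms then move on, whether or not they were selected. In the usual example the arms are radio channels, and a device can sense only one channel at a time. Since past states carry information about future ones, switching between arms can earn much more than any fixed arm. The natural competitors are therefore all policies that use the same feedback as the learner, including those designed with knowledge of the law of the arms. We ask when a learner can keep up with these competitors if the arms are only assumed to be stationary and ergodic.

**Pathwise optimality.** A decision maker sees one trajectory, so one would like a guarantee on that trajectory. Writing $R_T(\pi)$ for the reward of a policy $\pi$ over $T$ rounds, we look for $\pi^\star$ such that for every $\pi$,

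$$\limsup_{T\to\infty}\frac{R_T(\pi)-R_T(\pi^\star)}{T}\le 0\quad (a.s.).$$

If all arms are observed after each round, this is always possible. Algoet [2] proved that maximizing the conditional expected reward is pathwise optimal. Moreover, the same performance can be reached without knowing the law [1, 2, 11, 16].

**Optimistic learning.** When a guarantee cannot be met for all processes, two questions arise. Which processes admit it, for a policy that may depend on their law? Can a single policy meet it on all of these processes? Following Hanneke [12], such a policy is called *optimistically universal*. It relies only on the assumption that the guarantee is attainable.

**Pathwise optimality under partial feedback.** The problem of extending Algoet's theorem to partial information goes back to Weissman and Merhav [20] and was developed by van Handel [19]. In their models, decisions do not affect what is observed. Their counterexamples rely on hidden losses: a strategy can make a wrong bet and never find out. A bandit learner sees every reward it earns and can abandon a bet that goes badly, so these examples do not apply. On the other hand, it must choose what to observe, and information may cost reward. To our knowledge, it was not known whether Algoet's theorem holds in this setting.

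### 1.1 Related works

**Literature on restless bandits.** The model is due to Whittle [21]. For independent finite Markov arms, Ortner, Ryabko, Auer and Munos [17] obtained $\tilde O(\sqrt T)$ regret, and they asked whether sublinear regret remains possible for stationary ergodic arms. Grünewälder and Khaleghi [10] studied tractable approximations of the optimal policy for $\varphi$-mixing arms. In both works the benchmark is a number, the optimal average or expected reward. A standard block construction attains this number asymptotically (Lemma 6), and we use that fact only as a tool. Our subject is regret against what a competitor actually earns.

**Literature on pathwise and optimistic learning.** For passive observations, van Handel [19] derived pathwise optimality from conditional mixing assumptions and introduced the weaker notion of optimality in probability. He left open whether a pathwise optimal strategy can exist while the minimizer of conditional expected loss fails to be one. Optimistically universal rules exist for online supervised learning [5] and for contextual bandits with stationary rewards [6]. They do not exist in general for inductive learning [12], nor for contextual bandits with adversarial rewards [7]. Both negative results use non-stationary data, whereas every process in the present paper is stationary and ergodic.

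### 1.2 Summary of the present work

Our first main result is that no policy is optimistically universal for pathwise optimality, even with two arms and 1-dependent states. For optimality in probability the answer is reversed. We characterize the processes that admit it and show that one policy works for all of them.

We then turn to existence. If the joint law of the past and the future is absolutely continuous with respect to the product of its marginals, no policy exceeds the optimal mean reward on a path, and Algoet's conclusion is recovered. This covers β-mixing processes on a countable state space. Neither of these two hypotheses can be dropped: we give a finite-state ergodic process and a real-valued 1-dependent process for which no policy is optimal, even in probability.

Last, we settle van Handel's question.

### 1.3 Overview of contributions and techniques

**Lotteries at all time scales.** Our counterexamples offer, at infinitely many scales $L$, a lottery that takes about $L$ rounds to enter and occasionally pays a reward of order $L$. Each lottery loses on average. If entry is expensive, a policy cannot keep up with both a competitor who enters and one who abstains. If the price per round vanishes as the scale grows, a policy that knows the scales can enter them all. To defeat a policy that does not know them, we use the diagonal scheme of Blanchard, Hanneke and Jaillet [7]: optimality on simpler processes forces the exploration rate to vanish, and the next stage of the construction makes the neglected option valuable.

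**Hiding a controlled system in a stationary process.** Arms do not react to the learner, so they cannot record that an entry price was paid. We enforce payment through information. In the 1-dependent examples, the arms display an encrypted transition table, as in Yao's garbled circuits [22], and the learner holds the key of at most one state. With finitely many states such a table does not fit. We then use a hierarchy of ciphers from the bounded-storage model [14, 3], together with resilient linear maps [8], and the safe and uncertain arms of [7].

**A strong law by restarting.** If large gains have non-vanishing probability, a counting argument of Pliss [18] gives starting times after which a policy stays above a line for a long time. Absolute continuity removes the dependence on the past, and compactness gives one policy that stays above the line forever with positive probability. Restarting it until it succeeds contradicts the definition of the optimal mean reward.

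## 2 Preliminaries

Let $\mathcal A=\{0,\dots,K-1\}$ be the set of arms, with $K\ge2$. Let $\mathcal S$ be a standard Borel space and $r:\mathcal S\to[0,1]$ a known measurable function. A *process* is a stationary ergodic sequence $\mathbb X=(X_t)_{t\in\mathbb Z}$ with $X_t=(X_t(a))_{a\in\mathcal A}\in\mathcal S^{\mathcal A}$. At round $t\ge1$ the learner selects $a_t$, observes $X_t(a_t)$ and earns $r_t=r(X_t(a_t))$. A process is *1-dependent* if $X_{\le0}$ and $X_{\ge2}$ are independent.

**Definition 1 (Policy).** A policy $\pi$ selects $a_t$ as a measurable function of $X_1(a_1),\dots,X_{t-1}(a_{t-1})$ and of a private random seed independent of $\mathbb X$. We write $R_T(\pi)=\sum_{t\le T}r_t$.

**Definition 2 (Pathwise optimality, after [19]).** A policy $\pi^\star$ is *pathwise optimal* under $\mathbb X$ if for every policy $\pi$,
$$\tfrac1T\big(R_T(\pi)-R_T(\pi^\star)\big)_+\to0\quad(a.s.),$$
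where both policies run on the same trajectory. It is *weakly pathwise optimal* if these limits hold in probability.

**Definition 3 (Optimistically universal policy).** Let $\mathcal C_{path}$ and $\mathcal C_{weak}$ be the sets of processes that admit a pathwise optimal and a weakly pathwise optimal policy, respectively. A policy is *optimistically universal* for either notion if it satisfies that notion under every process of the corresponding set.

Let $V_n=\sup_\pi\mathbb E R_n(\pi)$. Running two policies one after the other shows that $V_{n+m}\ge V_n+V_m$. The *optimal mean reward* is therefore well defined:
$$\rho=\rho(\mathbb X)=\lim_n V_n/n=\sup_n V_n/n .$$

### 2.1 Two classes of stochastic processes

The first condition says that over a long horizon, no policy has a substantial chance of beating $\rho$ by a constant.

**Condition 1.** $\Delta_n(\mathbb X):=\sup_\pi\mathbb E\,(R_n(\pi)-\rho n)_+=o(n)$. We write $\mathcal C_1$ for the set of these processes.

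The second condition involves neither rewards nor policies.

**Condition 2.** The joint law of $(X_{\le0},X_{\ge1})$ is absolutely continuous with respect to the product of its two marginals. We write $\mathcal C_2$ for the set of these processes.

### 2.2 Useful algorithms

We need one result on adversarial bandits.

**Theorem 4 (Neu [15]).** *There is a constant $c$ such that for $N\ge2$ arms, $n$ steps, rewards in $[0,1]$ and $\delta\le1/2$, the algorithm $\mathrm{EXP3.IX}$ has regret at most $c\sqrt{Nn\ln N}\,\ln(1/\delta)$ against the best fixed arm, with probability at least $1-\delta$.*

We apply it to a countable family of finite-horizon policies.

**Lemma 5.** *For each $n$ there is a countable set $\Pi_n$ of deterministic $n$-round policies such that $\sup_{\sigma\in\Pi_n}\mathbb ER_n(\sigma)=\sup_\pi\mathbb ER_n(\pi)$ under every law of $(X_1,\dots,X_n)$.*

*Proof.* Fix refining finite partitions that generate the σ-algebra of $\mathcal S$. Let $\Pi_n$ consist of the policies that read their observations through one of these partitions. By conditioning on the seed, it suffices to approximate a deterministic policy.

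For each word $a_1\dots a_{t-1}$, its next action is a finite-valued measurable function of $(X_u(a_u))_{u<t}$. Outside an event of arbitrarily small probability, this function agrees with a function of the partition cells. There are finitely many words, so some $\sigma\in\Pi_n$ plays the same $n$ actions with probability arbitrarily close to one. ∎

The following baseline combines the block argument used for universal scanning [9] with restarts of $\mathrm{EXP3.IX}$ on a growing list of experts [6].

**Lemma 6.** *There is a policy $\hat\pi$ such that under every process, $\liminf_T R_T(\hat\pi)/T\ge\rho$ almost surely.*

*Proof.* Enumerate $\bigcup_n\Pi_n$ as $(\sigma_i)_{i\ge1}$, with horizons $n_i$. Let $n_ig_i(t)$ be the reward of $\sigma_i$ when started at round $t$. Then $\sup_i\mathbb Eg_i(1)=\rho$.

Stage $k\ge2$ consists of $k^3$ blocks of $k$ rounds. On a block, expert $i\le k$ waits for a fresh uniform number of rounds in $\{0,\dots,n_i-1\}$, then runs $\sigma_i$ repeatedly until the block ends. Given $\mathbb X$, its mean reward on the block is at least $\sum_t g_i(t)-n_i$, where $t$ ranges over the block. The policy $\hat\pi$ chooses one expert per block with $\mathrm{EXP3.IX}$, restarted at each stage.

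Fix $i$. Apply Theorem 4 with $\delta=k^{-2}$, Hoeffding's inequality for the random waits, and the Borel–Cantelli lemma. Almost surely, the reward of $\hat\pi$ in stage $k$ is at least the sum of $g_i(t)$ over that stage minus $o(k^4)$. Each stage has length negligible compared to the time before it. Birkhoff's theorem then gives $\liminf_T R_T(\hat\pi)/T\ge\mathbb Eg_i(1)$. ∎

## 3 Statement of results

Whether optimistic learning is possible depends on the mode of convergence.

**Theorem 7.** *Let $K\ge2$.*

1. *For any $(\mathcal S,r)$, we have $\mathcal C_{weak}=\mathcal C_1$, and $\hat\pi$ is optimistically universal for weak pathwise optimality.*
2. *Let $\mathcal S=[0,1]$ and $r(x)=x$. For every policy $\pi$ there is a 1-dependent process in $\mathcal C_{path}$ under which $\pi$ is not pathwise optimal.*

Next, knowing the law does not guarantee that an optimal policy exists.

**Theorem 8.** *Let $K\ge2$.*

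1. *For some finite $\mathcal S$ there is a process outside $\mathcal C_{weak}$ in which all arms but one are constant. In particular, its arms are independent.*
2. *For $\mathcal S=[0,1]$ and $r(x)=x$, there is a 1-dependent process outside $\mathcal C_{weak}$, and another one in $\mathcal C_{weak}\setminus\mathcal C_{path}$.*

Condition 2 rules out these examples. Let $\beta(k)$ be the total variation distance between the law of $(X_{\le0},X_{>k})$ and the product of its marginals. The process is *β-mixing* if $\beta(k)\to0$.

**Theorem 9.** *If $\mathbb X\in\mathcal C_2$, then every policy satisfies $\limsup_T R_T(\pi)/T\le\rho$ almost surely, and $\hat\pi$ is pathwise optimal. A process belongs to $\mathcal C_2$ in each of the following cases.*

1. *Its past and future are conditionally independent given a countably-valued random variable. This includes hidden Markov models with countably many hidden states and arbitrary emissions.*
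2. *It is β-mixing and $\mathcal S$ is countable.*

Thus, for real-valued rewards,
$$\mathcal C_2\subsetneq\mathcal C_{path}\subsetneq\mathcal C_{weak}=\mathcal C_1\subsetneq\{\text{all processes}\}.$$
The first inclusion is strict because $\hat\pi$ is pathwise optimal on $\mathcal C_2$ but not on all of $\mathcal C_{path}$.

| Guarantee | Full feedback [2] | OL? | Bandit feedback (this paper) | OL? |
|---|---|---|---|---|
| Weakly pathwise | all processes | Yes | exactly $\mathcal C_1$, a proper subset | Yes |
| Pathwise | all processes | Yes | strictly between $\mathcal C_2$ and $\mathcal C_1$ | No |

*Table 1: Stationary ergodic processes with real-valued rewards that admit each guarantee. "OL?" indicates whether an optimistically universal policy exists.*

Our last result concerns the model of [19], which we recall in Section 6.2.

**Theorem 10.** *There is a decision problem with passive observations and bounded nonnegative losses in which some strategy has average loss tending to $0$ almost surely, and is thus pathwise optimal. In the same problem, every strategy that minimizes the conditional expected loss at each time $k$ up to $1/k$ has limsup average loss at least $1/2$ almost surely.*

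Theorem 7 is proved in Section 4, and Theorems 8 and 9 in Section 5. All constructions use two arms; for $K>2$ one adds copies of arm $0$. The 1-dependent examples are first built on a convenient state space and are transferred to $[0,1]$ in Section 6.1.

**Open question.** *What is an exact description of $\mathcal C_{path}$? Does the second part of Theorem 7 hold for a finite state space?*

## 4 Existence or non-existence of an optimistically universal policy

### 4.1 Optimality in probability

In the passive model, [19] observed that if any strategy is weakly pathwise optimal, then so is the mean-optimal one. We combine this observation with a concatenation of finite-horizon policies.

*Proof of Theorem 7(1).* By Lemma 6 and dominated convergence, $\mathbb E(\rho T-R_T(\hat\pi))_+=o(T)$. If $\mathbb X\in\mathcal C_1$, then for every $\pi$,
$$\mathbb E\big(R_T(\pi)-R_T(\hat\pi)\big)_+\le\Delta_T+\mathbb E(\rho T-R_T(\hat\pi))_+=o(T),$$
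so $\hat\pi$ is weakly pathwise optimal.

Now let $\mathbb X\notin\mathcal C_1$. There are $c>0$, horizons $n_k$ and policies $\pi_k$ with $\mathbb E(R_{n_k}(\pi_k)-\rho n_k)_+\ge cn_k$. Put $T_k=n_1+\dots+n_k$. Passing to a subsequence, we may assume $n_k\ge kT_{k-1}$. Let $\pi$ run $\pi_k$ afresh on $(T_{k-1},T_k]$. By stationarity,
$$\mathbb E(R_{T_k}(\pi)-\rho T_k)_+\ge cn_k-T_{k-1}=(c-o(1))T_k.$$
A weakly pathwise optimal $\pi^\star$ would satisfy
$$\mathbb ER_T(\pi^\star)\ge\mathbb E\max\{R_T(\pi),R_T(\hat\pi)\}-o(T)\ge\rho T+\mathbb E(R_T(\pi)-\rho T)_+-o(T).$$
At $T=T_k$ with $k$ large, this contradicts $V_T\le\rho T$. ∎

### 4.2 A family of 1-dependent processes

For each *level* $j\ge1$, fix a price $\delta_j$ and a chance $p_j$ with $0<p_j\le\delta_j\le1/24$. Fix also a scale $L_j\in\mathbb N\cup\{\infty\}$, with $L_1\ge2$ and $L_j\ge L_{j-1}^7$ for $j\ge2$. Level $0$ has $\delta_0=p_0=0$ and $L_0=\infty$.

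We first describe a machine. Its *configurations* are the triples $(j,n,k)$ of nonnegative integers, read as level, age and credit, together with an idle symbol $\bot$. Let $\mathcal N$ be the set of triples, and put
$$w(j,n,k)=\tfrac34-\delta_j+\tfrac14\mathbf 1[k>0],\qquad w(\bot)=\tfrac12 .$$
For each $t\in\mathbb Z$, draw the following variables independently:

- a *menu* $\tau_t$, equal to $*$ with probability $1/2$ and to $j\ge0$ with probability $2^{-j-2}$;
- a fair bit $B_t$;
- uniform variables $\eta_t$ and $(\xi_t(j))_{j\ge0}$ in $[0,1]$;
- uniform *keys* $Q_t(s)\in\{0,1\}^{\mathbb N}$, for $s\in\mathcal N$.

Round $t$ is *$j$-lucky* if $\xi_t(j)<p_j/L_j$. The transition at round $t$ is $f_t(\bot)=\bot$ and
$$f_t(j,n,k)=\begin{cases}(j,n+1,L_j)&\text{if }n+1\ge L_j\text{ and }t\text{ is }j\text{-lucky},\\ (j,n+1,(k-1)_+)&\text{otherwise.}\end{cases}$$
The *hint* of $s\in\mathcal N$ is $H_t(s)=B_{t+1}\oplus\mathbf 1[\eta_t>w(s)]$. Its *packet* $Z_t(s)\in\{0,1\}^{\mathbb N}$ consists of a fixed prefix-free encoding of $s$, followed by $H_t(s)$ and then $Q_t(s)$.

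We now define the arms. Arm $a\in\{0,1\}$ has reward $\mathbf 1[\tau_t=*,\ a=B_t]$. Its state lists this reward, the menus $\tau_t,\tau_{t+1}$, and one more item:

- If $a=1$ and $\tau_t=j\ge0$, the item is the packet $Z_t(j,0,0)$. Selecting this arm is called a *restart at level $j$*.
- In all other cases, the item is the table $\big(Q_{t-1}(s)\oplus Z_t(f_t(s))\big)_{s\in\mathcal N}$.

The variables $\zeta_t=(\tau_{t+1},B_{t+1},\eta_t,\xi_t,Q_t)$ are i.i.d., and $X_t$ is a fixed function of $(\zeta_{t-1},\zeta_t)$. Hence $\mathbb X$ is stationary, 1-dependent and ergodic.

A policy drives the machine as follows. Set $s_0=\bot$. If it restarts at level $j$ at round $t$, set $s_t=(j,0,0)$; otherwise set $s_t=f_t(s_{t-1})$. In the *plain game*, the observation at round $t$ is only $(r_t,\tau_t,\tau_{t+1},s_t)$, together with $H_t(s_t)$ if $s_t\neq\bot$. The tables give the learner nothing more.

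**Lemma 11.** *The plain observations can be computed from the actual ones. Conversely, for every policy $\pi$ there is a policy $\pi'$ for the plain game, not depending on the parameters, under which the actions and $(\tau,B,\eta,\xi)$ have the same joint law as under $\pi$.*

*Proof.* A restart reveals $Z_t(s_t)$ and hence $Q_t(s_t)$. This key decrypts entry $s_t$ of the next table, which is $Z_{t+1}(s_{t+1})$, and so on. This proves the first claim.

For the converse, condition on $(\tau,B,\eta,\xi)$ and on the seed. We show by induction that, given the observations up to round $t$, the keys $(Q_t(s))_{s\ne s_t}$ are i.i.d. uniform. This holds for $t=0$. At round $t$, the family $Q_t$ is independent of $Q_{t-1}$ and of the earlier observations. A restart reveals only $Q_t(s_t)$. In a table, the entries $s\ne s_{t-1}$ are masked by i.i.d. uniform keys, so they are i.i.d. uniform and independent of $Q_t$. Entry $s_{t-1}$, if there is one, reveals only $Q_t(s_t)$. This completes the induction.

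Therefore $\pi'$ can simulate the observations of $\pi$. It draws the keys $Q_t(s_t)$ itself, builds the packet or the readable entry from the plain observation, and fills all other entries with independent uniform strings. ∎

Call a policy *obedient* if it plays its latest hint whenever $\tau_t=*$ and it has one. Let $j_t$ and $k_t$ be the level and credit of $s_t$, with $j_t=k_t=0$ if $s_t=\bot$. Define
$$G_T=\sum_{0\le t<T}\Big(w(s_t)-\frac34\Big),\qquad G_T^j=\sum_{t<T:\,j_t=j}\Big(\frac14\mathbf 1[k_t>0]-\delta_j\Big).$$
Then $G_T\le\sum_{j\ge1}G^j_T$. Also $G_T^j\le0$ whenever $L_j\ge T$, since level $j$ cannot have earned credit yet.

**Lemma 12.** *We have $\rho=3/8$. Every policy satisfies*
$$R_T\le\tfrac38T+\tfrac12G_T+o(T)\quad(a.s.),\tag{1}$$
*with equality for obedient policies. Further, for $j\ge1$ with $L_j<\infty$,*
$$\mathbb P\big[G_T^1+\dots+G_T^j>L_jT^{2/3}\big]\le e^{-T^{1/3}/2}.\tag{2}$$

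*Proof.* By Lemma 11 we may work in the plain game. Let $\mathcal F_t$ be generated by the seed, by $(\tau_u,B_u,\xi_u)_{u\le t}$, and by the hints received up to round $t$. Given $\mathcal F_t$, the bit $B_{t+1}$ equals the hint with probability $w(s_t)\ge1/2$, and it is fair if $s_t=\bot$. The menu $\tau_{t+1}$ is independent of $\mathcal F_t$ and $B_{t+1}$. Hence
$$\mathbb E[r_{t+1}\mid\mathcal F_t]\le w(s_t)/2,$$
with equality for obedient policies. Azuma's inequality and the Borel–Cantelli lemma give (1).

Each award of credit at level $j$ lasts at most $L_j$ rounds. So for finite $L_j$,
$$G_T^j\le\sum_{t<T}\mathbf 1[j_t=j]\Big(\frac{L_j}4\mathbf 1[t+1\text{ is }j\text{-lucky}]-\delta_j\Big).$$
Since $p_j\le\delta_j$, each term has nonpositive mean given $\mathcal F_t$. Summed over levels $1,\dots,j$, the term of index $t$ is bounded by $L_j$ in absolute value, and Azuma's inequality gives (2).

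The same display gives $\mathbb EG_T\le0$, hence $\rho\le3/8$. This value is attained by the obedient policy $\pi_0$ that restarts once, at its first opportunity to enter level $0$. ∎

Suppose now that all scales are finite, and put $T_j=L_j^6$. Let $\Lambda_j$ be the union of the intervals $[u,u+L_j)$ over all $j$-lucky rounds $u\ge L_j$. For $j\ge2$ and $T_{j-1}\le T<T_j$, define
$$\lambda_T=|\Lambda_j\cap[0,T)| .$$
This quantity does not depend on the policy.

Let $\pi^\circ$ be the obedient policy that, for each $j\ge2$, restarts at the first round $t\in[T_{j-1},2T_{j-1}]$ with $\tau_t=j$, if there is one. It never restarts otherwise.

**Lemma 13.** *Suppose that all scales are finite.*

1. *For every policy, almost surely, for all large $j$ and all $T_{j-1}\le T<T_j$, we have $G_T\le G^j_T+T^{5/6}\le\lambda_T/4+T^{5/6}$.*
2. *For $\pi^\circ$, almost surely, $j_t\to\infty$ and $G_T\ge\lambda_T/4-\sum_{t<T}\delta_{j_t}-O(1)$.*
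3. *There are independent events $W_j$ with $\mathbb P[W_j]\ge p_j/2$ such that, almost surely, for all large $j$ for which $W_j$ occurs,*
$$R_{3L_j}(\pi^\circ)\ge\big(\tfrac38+\tfrac1{50}\big)\,3L_j.$$

*Proof.* For $T_{j-1}\le T<T_j$, the levels above $j$ have scale larger than $T$, so their contribution is nonpositive. By (2) and the Borel–Cantelli lemma, the levels below $j$ eventually contribute at most $L_{j-1}T^{2/3}\le T^{5/6}$. Level $j$ has positive credit only on $\Lambda_j$. This proves the first claim.

The probability that $\pi^\circ$ misses its restart at level $j$ is at most $\exp(-2^{-j-2}T_{j-1})$. The probability of a $j$-lucky round in $[L_j,L_j+2T_{j-1})$ is at most $2T_{j-1}/L_j\le2/L_{j-1}$. Both bounds are summable. So for all large $j$, the policy is at level $j$ throughout $[2T_{j-1},T_j)$, and it has age at least $L_j$ at every $j$-lucky round of $[L_j,T_j)$. It then has positive credit on all of $\Lambda_j\cap[0,T_j)$, which gives the second claim.

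Let $W_j$ be the event that $[L_j,2L_j)$ contains a $j$-lucky round. These events are independent, and $\mathbb P[W_j]\ge1-e^{-p_j}\ge p_j/2$. On $W_j$, with $T=3L_j$, we have $\lambda_T\ge T/3$. The second claim gives $G_T\ge T/12-T/24-O(1)$. Equality in (1) then gives $R_T(\pi^\circ)\ge(3/8+1/48)T-o(T)$. ∎

### 4.3 No policy is optimistically universal almost surely

*Proof of Theorem 7(2).* Take $\delta_j=p_j=1/(24j)$. We first check that every choice of scales gives a process in $\mathcal C_{path}$.

If all scales are finite, then (1) and Lemma 13 show that every policy earns at most $3T/8+\lambda_T/8+o(T)$. Since $\delta_j\to0$, the policy $\pi^\circ$ attains this bound and is pathwise optimal.

Suppose instead that $j\ge1$ is the first level with infinite scale. Let $N_j(T)$ be the number of times $t<T$ with $j_t=j$. By (1) and (2), every policy satisfies
$$R_T\le\tfrac38T-\tfrac12\delta_jN_j(T)+o(T)\quad(a.s.).\tag{3}$$
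Hence $\pi_0$, which earns $3T/8+o(T)$, is pathwise optimal.

Now suppose that $\pi$ is pathwise optimal for every choice of scales. We choose finite scales one at a time. Given $L_1,\dots,L_{j-1}$, let $\mathbb X^{(j)}$ be the process with these scales and with $L_i=\infty$ for $i\ge j$. Under $\mathbb X^{(j)}$, comparison with $\pi_0$ and (3) force
$$R_T(\pi)/T\to3/8\quad\text{and}\quad N_j(T)/T\to0\quad(a.s.).$$
We can therefore choose an integer $L_j$, satisfying the growth constraint, such that the event
$$E_j=\Big\{N_j(3L_j)<L_j\ \text{ and }\ R_{3L_j}(\pi)\le\big(\tfrac38+\tfrac1{100}\big)3L_j\Big\}$$
has probability at least $1-2^{-j}$ under $\mathbb X^{(j)}$.

Let $\mathbb X$ be the process with all the scales so chosen. Run the policy $\pi'$ of Lemma 11 in the plain games of $\mathbb X$ and $\mathbb X^{(j)}$, with the same seed and the same $(\tau,B,\eta,\xi)$. The two runs coincide until the age at some level $i\ge j$ reaches $L_i$. By round $3L_j$ this is impossible for $i>j$, and for $i=j$ it requires $N_j(3L_j)\ge L_j$. Hence $E_j$ also has probability at least $1-2^{-j}$ under $\mathbb X$.

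Under $\mathbb X$, almost surely, $E_j$ occurs for all large $j$. The events $W_j$ occur infinitely often, because they are independent and $\sum_jp_j=\infty$. Lemma 13 then yields
$$\limsup_{T\to\infty}\frac{R_T(\pi^\circ)-R_T(\pi)}T\ge\frac1{100}\quad(a.s.),$$
which contradicts the pathwise optimality of $\pi$. ∎

## 5 Processes that admit a pathwise optimal policy

### 5.1 Short-range dependence is not sufficient

The same family gives the two 1-dependent counterexamples once the price is held constant.

*Proof of Theorem 8(2).* Take any finite scales and $\delta_j=1/24$ for all $j\ge1$.

First let $p_j=1/24$. Lemma 13(3) gives $\liminf_j\Delta_{3L_j}/(3L_j)\ge\frac1{48}\cdot\frac1{50}$. Thus $\mathbb X\notin\mathcal C_1=\mathcal C_{weak}$.

Now let $p_j=1/(24j)$. For $T_{j-1}\le T<T_j$ we have $\mathbb E\lambda_T\le p_jT=o(T)$. By (1) and Lemma 13(1), the policy $\pi_0$ is weakly pathwise optimal.

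Suppose that some $\pi$ is pathwise optimal. Comparison with $\pi_0$ gives $G_T\ge-o(T)$ almost surely. If its age at level $j$ first reaches $L_j$ at a round $u\le3L_j$, then $G_u^j\le-L_j/24\le-u/72$. By Lemma 13(1), this almost surely happens for only finitely many $j$. So for large $j$, the policy earns no credit at level $j$ by round $3L_j$, and
$$R_{3L_j}(\pi)\le(3/8+o(1))\,3L_j.$$
Since $W_j$ occurs infinitely often, Lemma 13(3) shows that $\pi$ has linear regret against $\pi^\circ$ along a subsequence. This is a contradiction. ∎

### 5.2 A sufficient condition

We begin with a property of all processes: no policy stays ahead of $\rho$ by a constant forever. This is where we use that the learner observes its own rewards.

**Lemma 14.** *Under every process, every policy satisfies $\liminf_TR_T(\pi)/T\le\rho$ almost surely.*

*Proof.* Otherwise there are $\theta>\rho$ and $C\geq0$ such that, with probability $\gamma>0$, we have $R_T(\pi)\ge\theta T-C$ for all $T$. An *attempt* runs $\pi$ afresh with a new seed, and it fails when this inequality is first violated. Let $g(t)$ be the probability, given $\mathbb X$, that an attempt started at round $t$ never fails. Birkhoff's theorem gives
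$$\frac1s\sum_{t=s+1}^{2s}g(t)\to\gamma\quad(a.s.).$$

Consider the policy that starts an attempt at round $1$ and, after a failure at round $s$, starts the next one at a uniform round in $\{s+1,\dots,2s\}$. Condition on $\mathbb X$. Each sufficiently late attempt succeeds with conditional probability at least $\gamma/2$, so some attempt succeeds almost surely. This policy therefore has $\liminf_T R_T/T\ge\theta$ almost surely. By Fatou's lemma $\rho\ge\theta$, a contradiction. ∎

Call a policy *informed* if it may also use the entire past $X_{\le0}$ of all arms.

**Proposition 15.** *If $\mathbb X\in\mathcal C_2$, then $\sup_\pi\mathbb E(R_n(\pi)-\rho n)_+=o(n)$, where the supremum is over informed policies.*

*Proof.* Suppose that for infinitely many $n$, some informed policy has $\mathbb E(R_n-\rho n)_+\ge2\epsilon n$. Put $\theta=\rho+\epsilon$, and let $A_m$ be the event that $R_u\ge\theta u$ for all $u\le m$.

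*Step 1: staying above a line.* Call $t\le n$ *good* if $\sum_{i=t}^u(r_i-\theta)\ge0$ for all $u\in[t,n]$. Scan $[1,n]$ from the left. At a round that is not good, skip an interval of negative sum starting there. At a good round, advance by one, which contributes at most $1$. This shows that the number of good rounds is at least $(R_n-\theta n)_+$, whose mean is at least $\epsilon n$.

Fix $m$ and take such an $n\ge2m/\epsilon$. Some $t\le n-m$ is good with probability at least $\epsilon/2$. Shift this round to round $1$. An informed policy can reconstruct the earlier play from the past, so we obtain an informed policy with $\mathbb P[A_m]\ge\epsilon/2$.

*Step 2: removing the past.* The set of pairs (past, future) for which $A_m$ has probability at least $\epsilon/4$ over the seed has measure at least $\epsilon/4$. By absolute continuity, its measure under the product of the marginals is bounded below, uniformly in $m$. Under that product, the past is just an independent seed. Hence there are $\delta>0$ and ordinary policies $\pi_m$ with $\mathbb P[A_m]\ge\delta$ for all $m$.

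*Step 3: passing to a limit.* We represent policies in sequence form [13]. For a word $\mathbf a=a_1\dots a_t$, let $q_m(\mathbf a)$ be the probability, given $\mathbb X$, that the play of $\pi_m$ begins with $\mathbf a$. It is a $[0,1]$-valued function of $(X_u(a_u))_{u<t}$, and
$$q_m(\emptyset)=1,\qquad\sum_{b\in\mathcal A}q_m(\mathbf ab)=q_m(\mathbf a).$$
Along a diagonal subsequence, each $q_m(\mathbf a)$ converges weakly in $L^2$ to some $q(\mathbf a)$ with the same properties. Let $\pi$ be the policy that, after playing $\mathbf a$, selects $b$ with probability $q(\mathbf ab)/q(\mathbf a)$.

For fixed $l$, the probability of $A_l$ is a continuous linear functional of $(q(\mathbf a))_{|\mathbf a|=l}$. Since $A_m\subset A_l$ for $m\ge l$, the policy $\pi$ has $\mathbb P[A_l]\ge\delta$ for all $l$. Thus $\liminf_T R_T(\pi)/T\ge\theta$ with probability at least $\delta$, which contradicts Lemma 14. ∎

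*Proof of Theorem 9.* Fix $n$. Using a regular conditional distribution, define
$$v(X_{\le0})=\sup_{\sigma\in\Pi_n}\mathbb E[R_n(\sigma)\mid X_{\le0}].$$
An informed policy can measurably select a nearly optimal $\sigma$ from the countable set $\Pi_n$. So Proposition 15 gives $\mathbb Ev\le\rho n+o(n)$.

Fix a policy $\pi$. Given its seed and $X_{\le t}$, its play in the next $n$ rounds is a deterministic $n$-round policy. By Lemma 5, the variable
$$D_t=R_{t+n}-R_t-v(X_{\le t})$$
has nonpositive conditional mean. Applying Azuma's inequality on each residue class modulo $n$ gives $\sum_{t<T}D_t\le o(T)$ almost surely. Moreover, $\sum_{0\le t<T}(R_{t+n}-R_t)\ge nR_T-n^2$. Birkhoff's theorem now yields $\limsup_T R_T/T\le\mathbb Ev/n$. Letting $n\to\infty$ proves the upper bound, and Lemma 6 shows that $\hat\pi$ is pathwise optimal.

It remains to check the two cases. Let $N$ be a null set for the product of the laws of the past and the future.

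In case 1, condition on a value of positive probability of the countably-valued variable. The conditional laws of the past and the future are absolutely continuous with respect to their unconditional laws. So $N$ is null for their product, which is the conditional joint law. Summing over the values gives $\mathbb P[N]=0$.

In case 2, write the past as $x$ and the future as $(y,z)$, where $y=(X_1,\dots,X_k)$ and $z=X_{>k}$. Let $N'$ be the set of $(x,z)$ such that $(x,y,z)\in N$ for some $y$ with $\mathbb P[y\mid z]>0$. There are countably many $y$, so $N'$ is null for the product of the laws of $x$ and $z$. The realized $y$ almost surely has $\mathbb P[y\mid z]>0$. Therefore $\mathbb P[N]\le\mathbb P[N']\le\beta(k)$, which tends to $0$. ∎

### 5.3 Finitely many states are not sufficient

We now prove Theorem 8(1). Arm $0$ has a single state, with reward $3/4$. The reward of arm $1$ is a fair bit $B_t$. The *gain* on a set of rounds is the reward collected there minus $3/4$ per round. A learner who knows the bits in advance gains $1/8$ per round on average, while blind play of arm $1$ loses $1/4$. We publish the bits ahead of time in encrypted form, publish the keys in the same way at a larger scale, and so on.

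**Parameters.** Let $M=200$ and $p=1/800$. For $j\ge1$, choose an integer $m_j\ge2$ and a power of two $\alpha_j$ with
$$4\,(0.91)^{m_j}\le2^{-j}/400,\qquad m_j^2\alpha_j\le2^{-j}/400 .$$
Let $D=8M/\alpha_1$ and $\mathbb F=\mathbb F_2^D$. Put $L_0=k_0=1$. The scales $L_j$ are powers of two, chosen successively. With $k_j=m_j\log_2L_j$ and $\ell_j=\alpha_jL_j$, we take $L_j$ large enough that
$$L_j\ge4L_{j-1},\qquad\ell_j\ge8(k_j+1),\qquad8Mk_j\le\alpha_{j+1}L_j,$$
and that Lemma 16 below applies.

Fix a binary $(\ell_j/8)\times\ell_j$ matrix $\Phi_j$ in which every nontrivial combination of rows has more than $\ell_j/4$ ones. Such a matrix exists, since by Hoeffding's inequality a uniform one fails with probability at most $2^{\ell_j/8}e^{-\ell_j/8}<1$. It keeps full row rank when at most $\ell_j/4$ columns are deleted.

**The process.** Let $\omega$ be a uniform 2-adic integer, and let $\nu(t)$ be the 2-adic valuation of $t+\omega$. A *$j$-block* is an interval of $L_j$ rounds whose first round $t$ has $t+\omega\equiv0\bmod L_j$. For a $j$-block $I$, we write $I+i$ for the $i$-th following $j$-block, and $I[x]$ for the round of $I$ in position $x$ modulo $L_j$.

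The following variables are independent.

- Each round $t$ carries a fair bit $B_t$ and a uniform symbol $U_t\in\mathbb F$. We call $B_t$ the *key* of the $0$-block $\{t\}$.
- For $j\ge1$, each $j$-block $I$ carries a uniform key $\kappa_I\in(\mathbb Z/L_j\mathbb Z)^{m_j}$ and a *luck bit*, equal to $1$ with probability $p$. We attach both to the first round of $I$.

For $j\ge1$, the *message* $\mu_I$ of a $j$-block lists the keys of the $(j-1)$-blocks inside $I+2$. If the luck bit is $1$, it lists those inside all of $I+2,\dots,I+M+1$. It has at most $Mk_{j-1}L_j/L_{j-1}\le D\ell_j/8$ bits, and we pad it to an element of $\mathbb F^{\ell_j/8}$. The *pad* $P_I\in\mathbb F^{\ell_j}$ is
$$P_I(i)=\sum_{e=1}^{m_j}U_{I[\kappa_I(e)+i]},\qquad1\le i\le\ell_j .$$
The *bulletin* of $I$ consists of $\kappa_I$, the luck bit and the ciphertext $\mu_I+\Phi_jP_I$, padded to $\ell_j$ symbols. It is written in a sequence $C_t\in\mathbb F$, on the first $\ell_j$ rounds of $I+1$ with $\nu(t)=j$. There is room for it, since $\alpha_j\le2^{-j-1}$. All other $C_t$ are zero. The state of arm $1$ is
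$$X_t(1)=\big(B_t,\ U_t,\ C_t,\ \nu(t)\bmod2\big).$$
This process takes finitely many values. It is a factor of the product of the dyadic odometer and an i.i.d. sequence, so it is stationary and ergodic.

**Truncations.** Let $\mathbb X^J$ be obtained by replacing the bulletins of levels above $J$ with zeros, and the last coordinate with $\min(\nu(t),J)\bmod2$. Then $X^J_t$ depends only on $\omega\bmod L_J$ and on variables of level at most $J$ attached to rounds at distance less than $(M+2)L_J$ from $t$. Thus $\mathbb X^J$ falls under case 1 of Theorem 9, and $\Delta_n(\mathbb X^J)=o(n)$ by Proposition 15. Let $\gamma_J=\rho(\mathbb X^J)-3/4\ge0$. Since $\mathbb X^0$ is i.i.d., $\gamma_0=0$.

**Lemma 16.** *If $L_J$ is large enough given $L_1,\dots,L_{J-1}$, then $\gamma_J\le\gamma_{J-1}+2^{-J}/100$.*

*Proof.* Write $L,\ell,m$ for $L_J,\ell_J,m_J$, and let $W=(M+2)L_{J-1}$. Fix a deterministic policy for $\mathbb X^J$ and condition on $\omega$. Number the $J$-blocks as $(I_b)_{b\in\mathbb Z}$, where $I_1$ is the first that starts at a round $t\ge1$. Let $\Gamma_b$ be the gain on $I_b$.

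*Step 1: most ciphertexts are noise.* For $b\ge1$, call a round $t\in I_b$ *exposed* if arm $1$ is played at $t$ or if $U_t$ enters a pad of level below $J$. There are at most $L/400$ rounds of the second kind. Call $I_b$ *busy* if arm $1$ is played at least $0.9L$ times in it. Call $I_b$ *broken* if either of the following holds:

- two of the $m$ arcs $\kappa_{I_b}(e)+\{1,\dots,\ell\}$ overlap;
- for more than $\ell/4$ indices $i$, all $m$ rounds $I_b[\kappa_{I_b}(e)+i]$ are exposed.

Blocks with $b\le0$ are declared broken.

The exposed set is determined without reading the unexposed symbols $U_t$ of $I_b$. Given this set and all other variables, those symbols are therefore i.i.d. uniform. If $I_b$ is not broken, at least $3\ell/4$ coordinates of its pad are conditionally i.i.d. uniform. By the rank property of $\Phi_J$, its ciphertext is then conditionally uniform. The unexposed symbols affect the observations only through this ciphertext.

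We may thus replace the ciphertext of each unbroken block by a fresh uniform string, successively for $b=1,2,\dots$. This does not change the joint law of the actions and the bits $B_t$. We work in this modified game from now on.

*Step 2: counting leaks.* The key and luck bit of $I_b$ affect no state until $I_b$ has ended. In a block that is not busy, at most $0.91L$ rounds are exposed. A union bound and Markov's inequality give, for $b\ge1$,
$$\mathbb P[I_b\text{ broken and not busy}]\le m^2\alpha_J+4(0.91)^m\le2^{-J}/200 .$$
Call $I_b$ *leaked* if the keys of its $(J-1)$-blocks are listed in the message of a broken block. The luck bit of a block is independent of whether that block is broken, and $1+pM=5/4$. Hence
$$\sum_{b=1}^N\mathbb P[I_b\text{ leaked}]\le\frac54\sum_{b=1}^N\Big(\mathbb P[I_b\text{ busy}]+\frac{2^{-J}}{200}\Big)+M+1.\tag{4}$$

*Step 3: blocks that are not leaked.* Let $\mathcal G_b$ be generated by:

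- all variables and fresh strings of the blocks before $I_b$;
- the messages of the broken blocks before $I_b$;
- the variables of level below $J$ attached to the first $W$ rounds of $I_b$.

These data determine the play before $I_b$, the level-$J$ bulletin displayed during $I_b$, and whether $I_b$ is leaked. They can be revealed block by block. Unless $I_b$ is leaked, doing so never reads its remaining variables of level below $J$, which therefore keep their original law.

Suppose that $I_b$ is not leaked. Given $\mathcal G_b$, the first $L-W$ states of $\mathbb X^{J-1}$ in $I_b$ are distributed as $(X^{J-1}_1,\dots,X^{J-1}_{L-W})$ conditioned on an event. This event fixes $\omega\bmod L_{J-1}$ and the variables of level below $J$ attached to $(-W,W]$. Its probability is at least $1/C$, for a constant $C$ that does not depend on $L$. On these rounds the learner acts as an ordinary policy for $\mathbb X^{J-1}$, because the rest of what it sees is already fixed. Consequently,
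$$\mathbb E[(\Gamma_b)_+\mid\mathcal G_b]\le\gamma_{J-1}L+C\,\Delta_{L-W}(\mathbb X^{J-1})+W=\gamma_{J-1}L+o(L),$$
where $o(L)$ is uniform over policies and blocks.

*Step 4: summing up.* Let $d_b=|\sum_{t\in I_b}B_t-L/2|$, so that $\mathbb Ed_b\le\sqrt L$. We always have $(\Gamma_b)_+\le L/8+d_b$. On a busy block,
$$\Gamma_b\le\sum_{t\in I_b}B_t-\tfrac34(0.9L)\le d_b-0.175L.$$
So in all cases $\Gamma_b\le(\Gamma_b)_++d_b-0.175L\cdot\mathbf 1[I_b\text{ busy}]$. With Step 3, this gives
$$\mathbb E\Gamma_b\le\gamma_{J-1}L+o(L)+\frac L8\,\mathbb P[I_b\text{ leaked}]-0.175L\,\mathbb P[I_b\text{ busy}].$$
Sum over $b\le N$ and apply (4). Since $\frac18\cdot\frac54<0.175$, the busy terms have a nonpositive total. Dividing by $NL$ and letting $N\to\infty$, we obtain $\gamma_J\le\gamma_{J-1}+2^{-J}/200+o(1)$ as $L\to\infty$. ∎

*Proof of Theorem 8(1).* By Lemma 16, $\gamma_J\le0.01$ for all $J$. The processes $\mathbb X$ and $\mathbb X^J$ agree on $[1,n]$ with probability at least $1-n2^{-J-1}$. Hence $V_n(\mathbb X)\le\liminf_JV_n(\mathbb X^J)\le0.76n$, and so $\rho(\mathbb X)\le0.76$.

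We now give a policy that does much better with probability about $p$. Fix $j\ge2$, and let $L=L_j$ and $n=(M+5)L$.

The policy first plays arm $1$ for $2L$ rounds, which reveals $\omega\bmod L$. Indeed, suppose that $\omega\bmod2^i$ is known. Among $2^{i+2}$ consecutive rounds, four have $\nu\ge i$. They alternate between $\nu=i$ and $\nu>i$, and one of them has $\nu=i+1$. The parities of $\nu$ thus determine $\omega\bmod2^{i+1}$.

Let $I$ be the first $j$-block that starts after round $2L$. The policy keeps playing arm $1$ until the end of $I+2$, for at most $6L$ rounds in total. By the end of $I+1$ it has decrypted $\mu_I$. With probability $p$, it then knows the keys of all $(j-1)$-blocks in $I+2,\dots,I+M+1$. Suppose that this is the case.

From then until the end of $I+M+1$, the policy proceeds as follows. Whenever it knows the key of an $i$-block $I'$ before that block starts, with $1\le i<j$, it plays arm $1$ on the rounds used by the pad and the bulletin of $I'$. It thereby learns the keys of the $(i-1)$-blocks in $I'+2$ before $I'+2$ starts. Descending through the levels causes a total delay of at most $2(L_1+\dots+L_{j-1})\le L$. So the policy knows each $B_t$ in advance throughout $I+3,\dots,I+M+1$, and there it also plays arm $1$ whenever $B_t=1$. On all other rounds it plays arm $0$.

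Reading pads and bulletins takes a fraction at most $\sum_i(m_i+1)\alpha_i\le1/400$ of each $j$-block. By the law of large numbers, with probability $p-o(1)$ as $j\to\infty$, the gain by round $n$ is at least
$$\Big(\frac{M-1}8-\frac34\cdot\frac{M-1}{400}-\frac34\cdot6-o(1)\Big)L\ge0.09\,n .$$
On this event $R_n\ge0.84n\ge(\rho+0.08)n$. Therefore $\limsup_n\Delta_n/n\ge0.08p>0$, and $\mathbb X\notin\mathcal C_{weak}$ by Theorem 7(1). ∎

## 6 Model extensions

### 6.1 Observing only the rewards

In Section 4.2 the state of an arm contains more than its reward. This is not essential. Fix a Borel injection $\phi$ of that state space into $(0,1)$, draw i.i.d. fair signs $\varepsilon_t$, and set
$$X'_t(a)=\tfrac14+\tfrac12\,r(X_t(a))+\tfrac14\,\varepsilon_t\,\phi(X_t(a))\in[0,1].$$
The process $\mathbb X'$ is stationary and 1-dependent. Since $r(X_t(a))\in\{0,1\}$, observing $X_t'(a)$ is equivalent to observing $(X_t(a),\varepsilon_t)$. Policies for the two processes therefore correspond, with the past signs acting as additional seed.

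The total reward under $\mathbb X'$ is $T/4+R_T/2$ plus a martingale with bounded increments. This martingale has mean zero and is almost surely $o(T)$. Every estimate in Sections 4.2, 4.3 and 5.1 bounds the reward of one policy at a time, so each transfers to $\mathbb X'$ with the gaps halved. This gives Theorems 7(2) and 8(2) as stated.

### 6.2 Passive observations

In van Handel's model [19], the observations $(Y_k)$ and the random loss functions $(\ell_k)$ are jointly stationary and ergodic. The decision $u_k$ is a function of $Y_0,\dots,Y_k$ and incurs the loss $\ell_k(u_k)$, which need not be observed. Pathwise optimality is defined as before, with losses in place of rewards.

His *mean-optimal strategy* minimizes $\mathbb E[\ell_k(u)\mid Y_0,\dots,Y_k]$ up to $1/k$ [19, Lemma 2.5]. He asks whether it can fail to be pathwise optimal when a pathwise optimal strategy exists, both in general and under the hypotheses of his existence theorem [19, Sections 1.2 and 2.2]. A lottery with rare losses shows that it can.

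*Proof of Theorem 10.* Let $(Y_k)_{k\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$. For $j\ge1$, let $A_{j,k}$ be the event that $Y_i\le q_j$ for some $i$ with
$$k-16^j-2^{j+1}<i\le k-16^j,$$
where $q_j$ is chosen so that $\mathbb P[A_{j,k}]=1/j$. A decision is a pair $(j,y)$ with $j\ge1$ and $y\in[0,1]$, and its loss is
$$\ell_k(j,y)=\begin{cases}1/j+\mathbf 1[A_{j,k}]&\text{if }y=Y_{k-2^j},\\3&\text{otherwise.}\end{cases}$$

Let $2^J\le k<2^{J+1}$ with $J$ large. The conditional expected losses given $Y_0,\dots,Y_k$ are as follows.

- A decision with $j>J$, or with a wrong value of $y$, has loss $3$ almost surely.
- A decision with the correct $y$, $j\le J$ and $16^j>k$ has conditional loss $2/j$, since $A_{j,k}$ involves only negative indices.
- A decision with $16^j\le k$ has loss at least $1/j\ge4/J$.

So the decision $(J,Y_{k-2^J})$ is better than every other by at least $2/J^2>1/k$, and the mean-optimal strategy selects it.

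As $k$ ranges over $[2^J,2^{J+1})$, the windows defining $A_{J,k}$ all contain $(-16^J,\,2^J-16^J]$, which has half their length. With probability at least $1/(2J)$, this interval contains an index with $Y_i\le q_J$, and then all the events $A_{J,k}$ occur. These intervals are disjoint for different $J$, so almost surely this happens infinitely often. Each time, the average loss at $T=2^{J+1}-1$ is at least $1/2$.

Finally, we construct a strategy that increases $j$ slowly. By Birkhoff's theorem, we can choose $T_j\ge\max(2^j,jT_{j-1})$ such that, with probability at least $1-2^{-j}$,
$$\sum_{k=1}^T\mathbf 1[A_{j,k}]\le\frac{2T}j\quad\text{for all }T\ge T_j .$$
Play $(j,Y_{k-2^j})$ for $T_j\le k<T_{j+1}$. Almost surely, for large $j$ and $T_j\le T<T_{j+1}$, the total loss is at most $3T_{j-1}+3T/(j-1)+3T/j=o(T)$. Losses are nonnegative, so this strategy is pathwise optimal. ∎

This example also satisfies the hypotheses of the existence theorem [19, Theorem 2.6]. They only compare $\ell_0(u)$ and its conditional expectations given σ-algebras that contain $\sigma(Y_{\le0})$. All of these coincide here, because $\ell_0(u)$ is a function of $Y_{\le0}$. Both forms of the question are therefore answered.
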